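# Sharp Generalization of Bounds on Potential Outcomes, With or Without a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned bound on a potential outcome can support a decision only if we know how often it fails. Makar et al. (2020) control this failure rate for importance-weighted kernel estimators, but their guarantee becomes vacuous as the margin shrinks. We prove a guarantee that implies theirs, after a necessary correction and up to a constant, and that remains informative at margin zero. For functions of norm at most $A$, features of norm at most $r$ and outcomes with conditional density at most $L$, the true failure rate exceeds the weighted training failure rate by at most
$$\big(3L^2A^2r^2d_{3/2}/n\big)^{1/3}+O(n^{-1/2}).$$
Here $d_{3/2}$ is the exponentiated Rényi divergence of order $3/2$ between the population and the treatment group. The leading term is exact, constant included, for every distribution of the weights with finite variance. Margin bounds give $n^{-1/4}$ for the same quantity. We also determine the optimal rate for every kernel spectrum. Our main tool is a contraction inequality for indicator functions.

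## 1 Introduction

Many decisions depend on whether an outcome will stay above a safe level. A physician who is considering a higher dose of insulin, for example, needs a floor for the patient's overnight glucose under that dose. Such a floor can be learned from observational records. If it fails for 5% of the re-weighted training patients, the physician will want to know how much more often it can fail for new patients.

Makar et al. (2020) answer this question with a margin. Training outcomes are asked to clear the floor by some $\gamma>0$, and the complexity of the function class is measured at scale $\gamma$. This ties reliability to looseness. A large margin lowers the floor for every patient, while a small one weakens the guarantee. It also leaves open how well the observed failure rate itself generalizes.

We separate the margin from the scale at which complexity is measured. The intuition is that a small change in the floor affects only the few patients whose outcomes lie close to it. When outcomes are noisy, these patients behave like a random subsample. We turn this intuition into an inequality that compares the discontinuous failure indicator with a linear function on a subsample.

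Our contributions are as follows. (i) We prove a generalization bound for every margin $\gamma\ge0$ and every covering scale. It contains the corrected theorem of Makar et al. and does not require bounded weights. (ii) We show that its leading term has the exact constant for vanishing margins on both sides of the critical value $\gamma\asymp n^{-1/3}$. (iii) We give the optimal margin-free rate in terms of the eigenvalues of the kernel, with no logarithmic gap.

## 2 Related work

The closest work is Makar et al. (2020), which combines the soft-margin analysis of Schölkopf et al. (2001) with the importance-weighting bounds of Cortes et al. (2010). We restate its main theorem in Section 3. Earlier, Takeuchi et al. (2006) bounded the failure rate of unweighted kernel quantile estimators through ramp losses. For bounded densities, a ramp of width $\gamma$ costs order $\gamma+1/(\gamma\sqrt n)$, which is at best $n^{-1/4}$. We work with the indicator directly.

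Unweighted margin bounds have since been made tight in the worst case. For unit-norm halfspaces with empirical margin loss $\ell$, Larsen and Schalburg (2025) obtain, at fixed confidence, a gap of order
$$\sqrt{\frac{\ell\log(e/\ell)}{\gamma^2n}}+\frac{\log(e\gamma^2n)}{\gamma^2n},$$
matching the lower bound of Grønlund et al. (2020). Hanneke and Kontorovich (2026) give sharp bounds for the realizable SVM. At a fixed failure level $\ell>0$, the display again leads to $n^{-1/4}$. Our bound replaces $\ell\log(e/\ell)$ by the largest conditional probability of a window of length $\gamma$, and has no second term. It is smaller for continuous outcomes and small margins. Theirs can be smaller when $\gamma$ is fixed and $\ell$ is near zero.

Empirical processes indexed by subgraphs of smooth functions are classical. The polynomial exponents in our results agree with those for smooth boundaries of the same entropy (Dudley, 1982). The factor $\log^{3/4}n$ goes back to Leighton and Shor (1989), and Talagrand (1994) explained it through the geometry of ellipsoids. Bartl and Mendelson (2023) prove a uniform Dvoretzky–Kiefer–Wolfowitz inequality, optimal up to logarithms, under bounded marginal densities and subexponential increments. We instead use a conditional density bound, and need no smoothness or increment condition on the features.

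Finally, weighted conformal methods give counterfactual intervals (Lei and Candès, 2021) with training-conditional guarantees (Wang and Goel, 2026; Pournaderi, 2026). They calibrate one threshold on held-out data. Our guarantees hold for a whole function class on the data used for fitting.

## 3 Background

Each unit has features $X$, a treatment $T\in\{0,1\}$ and potential outcomes $Y(0),Y(1)$.

**Assumption 1.** We observe $Y=Y(T)$, the pair $(Y(0),Y(1))$ is independent of $T$ given $X$, and $p(T=t\mid X)>0$.

Fix $t$ and condition on the size $n$ of that treatment group. Its members $(X_i,Y_i)$ are i.i.d. from $p_t=p(\cdot\mid T=t)$. We write $\mathbb E$ for expectation under $p_t$ and $\mathbb E_p$ for expectation over the population. The weight $w(x)=p(T=t)/p(T=t\mid x)$ is known, and $w_i=w(X_i)$. Put
$$d_{3/2}=(\mathbb Ew^{3/2})^2,\qquad d_2=\mathbb Ew^2,\qquad C_t=\sup w .$$
These are exponentiated Rényi divergences, and $1\le d_{3/2}\le d_2\le C_t$. We assume $d_2<\infty$.

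Let $\phi$ map features into a separable Hilbert space, with $\|\phi(x)\|\le r$, and let
$$\mathcal F=\{f_\theta=\langle\theta,\phi(\cdot)\rangle:\|\theta\|\le A\}.$$
A bounded intercept can be absorbed into $\phi$. We write $\mathcal N(s,\mathcal F,n)$ for the largest sup-norm $s$-covering number of $\mathcal F$ on $n$ points. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

The risk of overestimation and the total training violation are
$$\underline R_f(\gamma)=\Pr\nolimits_p[Y(t)-f(X)<\gamma],\qquad D=\sum_iw_i\big(\gamma-Y_i+f(X_i)\big)_+ .$$
Theorem 1 of Makar et al. bounds the risk, with probability $1-\delta$ and for $D>0$, by
$$\frac{4C_t(k_t+\log\frac1\delta)}{3n}+\sqrt{\frac{8d_2(k_t+\log\frac1\delta)}{n}},\qquad k_t=\Big\lceil\log\mathcal N(\tfrac\gamma2,\mathcal F,2n)+\frac D\gamma\log\frac{e(n+D/\gamma-1)}{D/\gamma}\Big\rceil. \tag{1}$$

The printed statement applies (1) to $\underline R_f(\gamma)$, and this needs a correction. Take $w\equiv1$, $\phi\equiv1$, $f=0$ and $Y\equiv\gamma-\gamma/n^2$. Then $\underline R_f(\gamma)=1$, while (1) tends to zero. One can either bound $\underline R_f(0)$ instead, or keep the same threshold in training and testing and assume some regularity of the outcome. Our theorem covers both readings.

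## 4 Generalization of bounds at every margin

We treat lower bounds. Upper bounds follow by changing the sign of $Y$. The following loss lets us handle positive and zero margins together.

**Definition 1.** Let $\psi_0(v)=\mathbf 1\{v<0\}$, and for $\gamma>0$ let $\psi_\gamma(v)=\min\{1,(1-v/\gamma)_+\}$. Define
$$R_\gamma(f)=\mathbb E\big[w(X)\psi_\gamma(Y-f(X))\big],\qquad \widehat R_\gamma(f)=\frac1n\sum_iw_i\psi_\gamma(Y_i-f(X_i)),$$
and the gap $\Gamma_\gamma=\sup_{f\in\mathcal F}\big(R_\gamma(f)-\widehat R_\gamma(f)\big)$.

Assumption 1 gives $\underline R_f(0)=R_0(f)\le R_\gamma(f)$. For $\gamma>0$ we also have $\widehat R_\gamma(f)\le D/(n\gamma)$.

**Definition 2.** A number $L$ is *admissible at margin $\gamma$* if, for every $x$, the nondecreasing function $G_x(u)=\mathbb E[\psi_\gamma(Y-u)\mid X=x]$ is $L$-Lipschitz.

For $\gamma>0$ this places no restriction on the data. The value $L=\omega(\gamma)/\gamma\le1/\gamma$ is always admissible, where
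$$\omega(\gamma)=\sup_{x,u}\Pr[u<Y<u+\gamma\mid X=x].$$
A bound on the conditional density of $Y$ is admissible at every $\gamma\ge0$.

### 4.1 Generalization of kernel estimators

**Theorem 1.** *Fix $\gamma\ge0$, an admissible $L$ and $\delta\in(0,1)$. Choose $(b,\kappa)$ in either of the following ways:*

- *(i) $b=Ar$ and $\kappa=0$;*
- *(ii) $\kappa=\log\mathcal N(s/2,\mathcal F,n)$ and $b=2s\sqrt{1+\kappa}$, for any scale $s>0$.*

*With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$R_\gamma(f)\le\widehat R_\gamma(f)+\min\left\{\Big(\frac{3L^2b^2d_{3/2}}{n}\Big)^{1/3},\ b\sqrt{\frac{Ld_2}{\gamma n}}\right\}+\Big(2Lb+\sqrt{5\kappa}+\sqrt{2\log\tfrac1\delta}\Big)\sqrt{\frac{d_2}{n}}. \tag{2}$$
*The second entry of the minimum is $+\infty$ when $\gamma=0$.*

All proofs are in the supplement. Taking $s=\gamma$ and $L=1/\gamma$ gives a statement for arbitrary outcomes.

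**Corollary 1.** *For any outcome distribution and any $\gamma>0$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$\underline R_f(0)\le\frac{D}{n\gamma}+\Big(9\sqrt{1+\log\mathcal N(\tfrac\gamma2,\mathcal F,n)}+\sqrt{2\log\tfrac1\delta}\Big)\sqrt{\frac{d_2}{n}} .$$

**Remarks:**

1. Since $k_t\ge\max\{1,\log\mathcal N,D/\gamma\}$, the bound in Corollary 1 is at most five times (1). It does not involve $C_t$. The violations enter only through $D/(n\gamma)$, whereas (1) contains the square root of this quantity.

2. For a density bounded by $L$, choice (i) at $\gamma=0$ is the bound in the abstract. Applied to $Y-\gamma$, it compares $\underline R_f(\gamma)$ with its weighted empirical counterpart at the same threshold.

3. Theorem A1 in the supplement treats arbitrary bounded classes. If the weighted Rademacher complexity on $m$ points is $O(m^{-a})$ with $0<a\le1/2$, the margin-free gap is $O(n^{-a/(1+a)})$. The ramp argument gives $n^{-a/2}$.

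### 4.2 Optimality of the leading term

Neither entry of the minimum in (2) can be multiplied by a constant smaller than one.

**Theorem 2.** *Fix $L,A,r>0$, $\varepsilon\in(0,1)$, margins $\gamma=\gamma_n\ge0$, an atomless $p_t(X)$ and any weight function with $d_2<\infty$. For each statement below there are feature maps and outcome laws, depending on $n$, with $\|\phi\|\le r$ and conditional density at most $L$, for which the statement holds with probability tending to one.*

*(a) Some $f\in\mathcal F$ has $Y_i-f(X_i)\ge\gamma$ for all $i$, and*
$$\underline R_f(\gamma)\ge(1-\varepsilon)\big(3L^2A^2r^2d_{3/2}/n\big)^{1/3}.$$

*(b) If $\gamma\to0$ and $n\gamma^3\to\infty$, then $\Gamma_\gamma\ge(1-\varepsilon)Ar\sqrt{Ld_2/(\gamma n)}$.*

In (a) we have $\widehat R_\gamma(f)=0$ and $R_\gamma(f)\ge\underline R_f(\gamma)-L\gamma$. Hence (2) is asymptotically exact both for $0\le\gamma\ll n^{-1/3}$ and for $n^{-1/3}\ll\gamma\ll1$. Imbalance between the groups reduces the effective sample size to $n/d_{3/2}$ in the first regime and to $n/d_2$ in the second.

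### 4.3 Generalization under a given spectrum

Smoother kernels allow faster rates. Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be summable, and put $a_k=\sqrt{\lambda_{2^k}}$.

**Definition 3.** For $\nu>0$ and integers $K\ge0$, let
$$H_K=\frac1{\sqrt\nu}\Big(\sum_{k=0}^K(2^ka_k)^{2/3}\Big)^{3/4},\qquad Q_K=\Big(\frac1\nu\sum_{j\ge2^{K+1}}\lambda_j\Big)^{1/3}.$$
Set $\Psi(\nu)=2^K/\nu$ for the least $K$ with $H_K+Q_K\le2^K/\nu$.

Such a $K$ exists because $H_K=O(2^{K/4})$. We call a problem *$\lambda$-regular* if the conditional density is at most $L$ and the $j$-th eigenvalue of $L^2A^2\,\mathbb E_p[\phi\otimes\phi]$ is at most $\lambda_j$ for all $j$.

**Theorem 3.** *Every $\lambda$-regular problem with $C_t<\infty$ satisfies $\mathbb E\Gamma_0\lesssim\Psi(n/C_t)$. With probability at least $1-\delta$, it also satisfies*
$$\Gamma_0\lesssim\Psi(n/C_t)+\sqrt{d_2\log(1/\delta)/n}.$$
*Conversely, if $\sum_j\lambda_j\le1$, then for every $n$ some $\lambda$-regular problem with $w\equiv1$ has $\mathbb E\Gamma_0+n^{-1/2}\gtrsim\Psi(n)$.*

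Substituting $\lambda_j\asymp j^{-2\beta}$ in Definition 3 gives three regimes.

| Decay | $\Psi(n)$ |
|---|---|
| $1/2<\beta<1$ | $n^{-\beta/(1+\beta)}$ |
| $\beta=1$ | $n^{-1/2}\log^{3/4}n$ |
| $\beta>1$ | $n^{-1/2}$ |

## 5 Certifying learned intervals

Applying Theorem 1 to $Y$ and to $-Y$ bounds the false coverage rate of an interval.

**Corollary 2.** *Suppose the conditional density is at most $L$. With probability at least $1-\delta$, all $f_l,f_u\in\mathcal F$ satisfy*
$$\begin{aligned}\Pr\nolimits_p\big[Y(t)\notin[f_l(X),f_u(X)]\big]\le{}&\frac1n\sum_iw_i\big(\mathbf 1\{Y_i<f_l(X_i)\}+\mathbf 1\{Y_i>f_u(X_i)\}\big)\\&+2\Big(\frac{3L^2A^2r^2d_{3/2}}n\Big)^{1/3}+\Big(4LAr+\sqrt{8\log\tfrac2\delta}\Big)\sqrt{\frac{d_2}n}.\end{aligned}$$

The statement is uniform over $\mathcal F$. It therefore covers any fitting procedure with outputs in $\mathcal F$, including norm-constrained versions of the algorithms of Makar et al. under any of their width objectives. The fitted interval does not have to be widened, and no data are held out.

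## 6 Conclusion

For continuous outcomes, learned bounds on potential outcomes generalize without a margin. We found the exact leading term of the worst-case gap for kernel classes, and its order for every spectrum. Our results assume known weights, and the margin-free certificate needs a bound on the outcome density. The lower bounds concern guarantees that are uniform over the class, so a particular algorithm may do better. The exact constant in the window $\gamma\asymp n^{-1/3}$ remains open.

# Supplement

## A Additional definitions and tools

Suprema are assumed measurable. For the kernel classes they are universally measurable, being suprema of Borel functions over Borel subsets of a Polish space.

**Definition A1.** A class has *size at most $b$* on $x_1,\dots,x_n$ if all independent, bounded, centered $\eta_1,\dots,\eta_n$ satisfy
$$\mathbb E\sup_f\sum_i\eta_if(x_i)\le b\Big(\sum_i\mathbb E\eta_i^2\Big)^{1/2}.$$

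We use three standard facts.

**(T1)** Let $S_1,\dots,S_N$ be functions of independent variables, each changing by at most $w_i$ when the $i$-th variable changes. Then
$$\mathbb E\max_jS_j\le\max_j\mathbb ES_j+\Big(\tfrac12\log N\sum_iw_i^2\Big)^{1/2}.$$
This follows from the bounded-differences exponential moment bound (McDiarmid, 1989).

**(T2)** For i.i.d. $\zeta_i$ and independent uniform signs $\epsilon_i$, we have $\mathbb E\sup_g\sum_i(\mathbb Eg-g(\zeta_i))\le2\,\mathbb E\sup_g\sum_i\epsilon_ig(\zeta_i)$ (Ledoux and Talagrand, 1991).

**(T3)** Consider a countable class that contains $0$ and satisfies $|g|\le B$ and $\mathbb Eg^2\le\sigma^2$. Let $S=\sup_g(\mathbb Eg-\frac1n\sum_ig(\zeta_i))$. With probability at least $1-e^{-x}$, we have $S\lesssim\mathbb ES+\sigma\sqrt{x/n}+Bx/n$ (Talagrand's inequality; Bousquet, 2002). For a single function, Bernstein's inequality gives this without the term $\mathbb ES$.

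## B Proof of Theorem 1

We first replace the losses by linear terms, one observation at a time, as in the usual proof of the contraction principle (Ledoux and Talagrand, 1991; Meir and Zhang, 2003). The new step is Lemma A1, which does this for an indicator. We then bound the linear terms and prove concentration.

**Lemma A1.** *Let $g$ be a bounded function on a set of indices $f$, and let $v$ map that set to $[0,1]$. Let $U$ be uniform on $[0,1]$, and let $j\ge0$ be bounded with $\mathbb Ej(U)=1$. Then*
$$\mathbb E\sup_f\big[g(f)-\mathbf 1\{U<v(f)\}\big]\le\mathbb E\sup_f\big[g(f)-j(U)v(f)\big]+\mathbb E[Uj(U)].$$

*Proof.* Normalize $\sup g=0$. For $u\ge0$ let $h(u)=-\sup\{g(f):v(f)\le u\}$, with $h(u)=\infty$ if the set is empty. This function is nonincreasing and vanishes on $[1,\infty)$. Put $a=\inf\{u\ge0:h(u)\le1\}$.

The supremum on the left is at most $-\min\{h(U),1\}$, whose mean is $-a-\int_a^1h$. On the right, restricting to $v(f)\le a+u$ gives
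$$\sup_f[g(f)-j(u)v(f)]\ge-h(a+u)-(a+u)j(u).$$
The integral of this lower bound over $u\in(0,1)$ is $-\int_a^1h-a-\mathbb E[Uj(U)]$. ∎

**Lemma A2.** *Let $g$ and $u$ be bounded real functions of $f$.*

*(a) Let $\xi$ be a random function on $\mathbb R$, centered at every point, with difference quotients in $[-\alpha,\beta]$ for some $\alpha,\beta>0$. Let $\eta$ be the centered variable with values in $\{-\alpha,\beta\}$, so that $\mathbb E\eta^2=\alpha\beta$. Then $\mathbb E\sup_f[g+\xi(u)]\le\mathbb E\sup_f[g+\eta u]$.*

*(b) If $G$ is nondecreasing and $L$-Lipschitz, and $\eta$ is bounded and centered, then $\mathbb E\sup_f[g+\eta G(u)]\le\mathbb E\sup_f[g+L\eta u]$.*

*Proof.* Let $\Phi(z)=\sup_f(g+zu)$, a finite convex function.

(a) Choose $u_0$ so that $\Phi(\beta)-\beta u_0=\Phi(-\alpha)+\alpha u_0$. The common value is $\mathbb E\Phi(\eta)$. Since
$$\xi(u)-\xi(u_0)\le\max\{\beta(u-u_0),-\alpha(u-u_0)\},$$
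we have $g+\xi(u)\le\mathbb E\Phi(\eta)+\xi(u_0)$ for every $f$. Take the supremum and then the expectation.

(b) Let $u_0$ be a subgradient of $\Phi$ at $0$. We have $\eta(G(u)-G(u_0))\le\max\{0,L\eta(u-u_0)\}$. Therefore
$$\sup_f[g+\eta G(u)]-\eta G(u_0)\le\max\{\Phi(0),\Phi(L\eta)-L\eta u_0\}=\Phi(L\eta)-L\eta u_0 .$$
Take expectations. ∎

In the next two lemmas the features $x_1,\dots,x_n$ are fixed. Write $f_i=f(x_i)$, $G_i=G_{x_i}$ and
$$Z(f)=\sum_iw_i\big[G_i(f_i)-\psi_\gamma(Y_i-f_i)\big].$$

**Lemma A3.** *Consider any bounded class. For all $q_1,\dots,q_n>0$ there are independent, bounded, centered $\eta_i$ with $\mathbb E\eta_i^2\le4/(3q_i)$ such that*
$$\mathbb E\sup_fZ(f)\le L\,\mathbb E\sup_f\sum_iw_i\eta_if_i+\frac13\sum_iw_iq_i. \tag{3}$$
*If $\gamma>0$, there are also independent, bounded, centered $\eta_i'$ of variance $L/\gamma$ such that*
$$\mathbb E\sup_fZ(f)\le\mathbb E\sup_f\sum_iw_i\eta_i'f_i. \tag{4}$$

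*Proof.* Let $Y_i'=Y_i-\gamma V_i$, with independent $V_i$ uniform on $[0,1]$. Then $\psi_\gamma(Y_i-u)=\Pr[Y_i'<u\mid Y_i]$, and $Y_i'$ has the continuous distribution function $G_i$. Hence the variables $U_i=G_i(Y_i')$ are independent and uniform, and $\mathbf 1\{Y_i'<u\}\ge\mathbf 1\{U_i<G_i(u)\}$.

Apply Jensen's inequality over the $V_i$. Then apply Lemma A1, scaled by $w_i$, to each $U_i$ conditionally on the others. For any bounded $g$ and any $j_i$ as in that lemma, this gives
$$\mathbb E\sup_f\Big[g(f)-\sum_iw_i\psi_\gamma(Y_i-f_i)\Big]\le\mathbb E\sup_f\Big[g(f)-\sum_iw_ij_i(U_i)G_i(f_i)\Big]+\sum_iw_i\mathbb E[U_ij_i(U_i)]. \tag{5}$$

We choose $j_i$ according to the value $q=q_i$.

| Range | $j(u)$ | $\mathbb E[Uj(U)]$ | $\operatorname{Var}j(U)$ |
|---|---|---|---|
| $q\le1$ | $\frac2q(1-u/q)_+$ | $q/3$ | $4/(3q)-1$ |
| $1<q\le4$ | $2(1-u)$ | $1/3$ | $1/3$ |
| $q>4$ | $1$ | $1/2$ | $0$ |

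In each case the last two entries are at most $q/3$ and $4/(3q)$. Take $g(f)=\sum_iw_iG_i(f_i)$ and $\eta_i=1-j_i(U_i)$ in (5). Applying Lemma A2(b) to each coordinate proves (3).

For (4), apply Lemma A2(a) to each function $u\mapsto G_i(u)-\psi_\gamma(Y_i-u)$. It is centered, and its difference quotients lie in $[-1/\gamma,L]$. ∎

The next lemma combines a standard volume comparison with the subspace decomposition used for localized kernel classes (Mendelson, 2002).

**Lemma A4.** *For either choice of $(b,\kappa)$ in Theorem 1, $\mathcal F$ is a union of at most $e^\kappa$ classes of size at most $b$ on $x_1,\dots,x_n$.*

*Proof.* Write $\phi_i=\phi(x_i)$ and $\sigma_i^2=\mathbb E\eta_i^2$. Choice (i) follows from $A\,\mathbb E\|\sum_i\eta_i\phi_i\|\le Ar\|\sigma\|$.

For (ii), split $\mathcal F$ according to a cover of its value vectors by at most $e^\kappa$ cubes of side $s$. Let $m=\lfloor\kappa\rfloor+1$. Select $m$ of the $\phi_i$ greedily, each as far as possible from the span of its predecessors. Call these distances $h_1\ge\dots\ge h_m\ge0$.

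If $h_m>0$, the values of $\mathcal F$ at the selected points fill an ellipsoid of volume
$$A^mh_1\cdots h_m\operatorname{vol}(B_2^m)\ge(2Ah_m/\sqrt m)^m.$$
The cover bounds this volume by $(es)^m$. In all cases, then, $Ah_m\le es\sqrt m/2$. Let $V$ be the span of the first $m-1$ selected vectors. The components $\phi_i^\perp$ orthogonal to $V$ all have norm at most $h_m$.

Discard the indices with $\sigma_i=0$. Put $\zeta=(\eta_i/\sigma_i)_i$, which has identity covariance, and $\mathbf f=(\sigma_if_i)_i$. Let $P$ be the orthogonal projection onto $\{(\sigma_i\langle\theta,\phi_i\rangle)_i:\theta\in V\}$, which has rank less than $m$. For $f=f_\theta$ in a cube whose center, scaled in the same way, is $\mathbf c$,
$$\sum_i\eta_if_i=\langle P\zeta,\mathbf c\rangle+\langle P\zeta,\mathbf f-\mathbf c\rangle+\Big\langle\theta,\sum_i((I-P)\zeta)_i\,\sigma_i\phi_i^\perp\Big\rangle .$$
The first term is centered. The expected supremum of the second is at most $\sqrt m\,s\|\sigma\|/2$. That of the third is at most $Ah_m\|\sigma\|$, because $(I-P)\zeta$ has covariance at most $I$. The size is thus at most $\frac{1+e}2s\sqrt m\le2s\sqrt{1+\kappa}$. ∎

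For concentration we use, in martingale form, the lower-tail argument for nonnegative variables of Maurer (2003).

**Lemma A5.** *For any class, $\Gamma_\gamma\le\mathbb E\Gamma_\gamma+\sqrt{2d_2\log(1/\delta)/n}$ with probability at least $1-\delta$.*

*Proof.* Let $S=\sup_f[nR_\gamma(f)-\sum_iw_i\psi_\gamma(Y_i-f(X_i))]$, and let $S^{(i)}$ omit the $i$-th loss. Then $0\le S^{(i)}-S\le w_i$.

Let $\mathbb E_i$ condition on the first $i$ observations, and put $M_i=\mathbb E_i[S^{(i)}-S]\in[0,w_i]$. Since $S^{(i)}$ does not depend on observation $i$,
$$\mathbb E_iS-\mathbb E_{i-1}S=\mathbb E_{i-1}M_i-M_i.$$
The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\mathbb E_{i-1}e^{z(\mathbb E_{i-1}M_i-M_i)}\le e^{z^2d_2/2}$ for $z\ge0$. Iterate over $i$ and apply Chernoff's bound. ∎

*Proof of Theorem 1.* We have $n\Gamma_\gamma\le\sup_fZ(f)+\sup_fZ'(f)$, where
$$Z'(f)=\sum_i[R_\gamma(f)-w_iG_i(f_i)].$$
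Put $S=\sum_iw_i^{3/2}$ and $W=\sum_iw_i^2$.

Condition on the features and consider one class from Lemma A4. Use (3) with $q_i=\tau\sqrt{w_i}$ and $\tau^3=3L^2b^2/S$. The expected supremum of $Z$ over this class is at most
$$Lb\sqrt{\frac{4S}{3\tau}}+\frac{\tau S}3=\tau S=(3L^2b^2S^2)^{1/3}.$$
By (4) it is also at most $b\sqrt{LW/\gamma}$. By (T1), passing to the union of the classes adds at most $\sqrt{\kappa W/2}$.

By (T2), and after subtracting a centered term that does not depend on $f$,
$$\mathbb E\sup_fZ'(f)\le2\,\mathbb E\sup_f\sum_i\epsilon_iw_i\big(G_i(f_i)-\tfrac12\big).$$
Conditionally on the features, Lemma A2(b), Lemma A4 and (T1) bound the right side by $2Lb\sqrt W+2\sqrt{\kappa W/2}$.

Jensen's inequality gives $\mathbb ES^{2/3}\le(n^2d_{3/2})^{1/3}$ and $\mathbb E\sqrt W\le\sqrt{nd_2}$. Add the bounds, use $3/\sqrt2\le\sqrt5$, divide by $n$, and apply Lemma A5. ∎

## C General function classes

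**Theorem A1.** *Let $\mathcal F$ be any bounded class, let $L$ be admissible at $\gamma\ge0$, and let $\mathfrak R_m=\mathbb E\sup_f\frac1m\sum_{i\le m}\epsilon_iw_if(X_i)$. With probability at least $1-\delta$,*
$$\Gamma_\gamma\le\min_{1\le m\le n}\Big\{\frac m{2n}+4L\mathfrak R_m\Big\}+\sqrt{\frac{2d_2\log(1/\delta)}n}.$$

*Proof.* Let $q=m/n$. Apply (5) with $g=nR_\gamma$ and $j_i=\mathbf 1_{[0,q]}/q$, and average over the features. With independent Bernoulli$(q)$ variables $B_i$, and using $\mathbb Ew=1$,
$$n\,\mathbb E\Gamma_\gamma\le\frac m2+\mathbb E\sup_f\sum_i\Big[R_\gamma(f)-\frac{B_i}qw_iG_i(f_i)\Big].$$
The summands are centered. By (T2) and Lemma A2(b), the last term is at most $(2L/q)\,\mathbb E\rho(\sum_iB_i)$, where $\rho(l)=l\,\mathfrak R_l$ and $\rho(0)=0$.

The function $\rho$ is nondecreasing and subadditive, so $\rho(l)\le(1+l/m)\rho(m)$. Hence that term is at most $4Ln\mathfrak R_m$. Apply Lemma A5. ∎

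## D Proof of Theorem 2

We use orthogonal features, as is usual in lower bounds for margins. Put $b=Ar$. Partition the feature space into finitely many cells, each of probability at most $n^{-3}$ under both $p$ and $p_t$. Let $\phi=re_k$ on the $k$-th cell, with the $e_k$ orthonormal.

With probability at least $1-1/n$, the $X_i$ lie in distinct cells. For each $v\in\mathbb R^n$ with $\|v\|\le b$, the class then contains a function $f^v$ equal to $v_i$ on the cell of $X_i$ and to zero elsewhere. Its population risks differ from those of the zero function by at most $n^{-2}$.

Let $\bar w=\min\{w,M\}$, with $M$ so large that $(\mathbb E\bar w^{3/2})^2>(1-\varepsilon)d_{3/2}$ and $\mathbb E\bar w^2>(1-\varepsilon)d_2$.

**(a)** By shifting $Y$, we may take $\gamma=0$. Set
$$s(x)=\tau\sqrt{\bar w(x)},\qquad\tau^3=\frac{3(1-\varepsilon)b^2}{nL\,\mathbb E\bar w^{3/2}}.$$
Given $X=x$, let $Y$ be uniform on $[-s(x),1/L-s(x)]$. For large $n$ we have $s\le1/L$.

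Take $v_i=\min\{Y_i,0\}$. Then $\mathbb E\|v\|^2=nL\,\mathbb Es^3/3=(1-\varepsilon)b^2$ and $\operatorname{Var}\|v\|^2\le\tau^2Mb^2\to0$. So $\|v\|\le b$ with probability tending to one. The function $f^v$ has no training violations, and
$$\underline R_{f^v}(0)+n^{-2}\ge L\,\mathbb E[ws]\ge L\tau\,\mathbb E\bar w^{3/2}\ge(1-\varepsilon)^{2/3}\big(3L^2b^2d_{3/2}/n\big)^{1/3}.$$
This proves (a).

**(b)** Let $Y$ be uniform on $[0,1/L]$ and independent of $X$. Put $I_i=\mathbf 1\{Y_i\le(1-\varepsilon)\gamma\}$ and $W=\sum_i\bar w_i^2I_i$. For large $n$,
$$\mathbb EW=(1-\varepsilon)nL\gamma\,\mathbb E\bar w^2\to\infty,$$
and Chebyshev's inequality gives $W/\mathbb EW\to1$ in probability.

Take $v_i=-b\bar w_iI_i/\sqrt W$. Then $\|v\|=b$ and $\max_i|v_i|=O_P((n\gamma)^{-1/2})=o_P(\gamma)$. With probability tending to one, every changed residual therefore stays in $[0,\gamma]$, where $\psi_\gamma$ is linear. On this event,
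$$\widehat R_\gamma(0)-\widehat R_\gamma(f^v)=\frac{\sum_iw_i|v_i|}{n\gamma}\ge\frac{b\sqrt W}{n\gamma}.$$
Finally, $R_\gamma(f^v)-\widehat R_\gamma(0)=O_P(n^{-1/2})$, which is negligible because $\gamma\to0$. The choice of $M$ gives (b). ∎

## E Proof of Theorem 3

Rescale $Y$ and $\phi$ so that $L=A=1$.

### E.1 Upper bound

We chain over the leading eigendirections with radii adapted to $\theta$, following the idea of the ellipsoid theorem of Talagrand (1994). Lemma A3 then controls what remains at the end of the chain.

Let $\nu=n/C_t$ and $\Psi=\Psi(\nu)=2^K/\nu$. We may assume $\Psi\le1$, since $\Gamma_0\le1$. Write $\mathbb G(\theta)=R_0(f_\theta)-\widehat R_0(f_\theta)$. The weighted losses of $f$ and $f'$ differ by at most $C_t$. By the density bound, their difference has second moment at most
$$C_t\,\mathbb E_p|f-f'|\le C_t\|f-f'\|_{L_2(p)}. \tag{6}$$

**The chain.** In an eigenbasis of $\mathbb E_p[\phi\otimes\phi]$, let $\theta^l$ be the block of coordinates $2^l\le j<2^{l+1}$. Let $\rho_l$ be the smallest of $1,\frac12,\dots,2^{-l}$ that is at least $\|\theta^l\|$. Then $\sum_l\rho_l^2\le6$.

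Define $\pi_k\theta$ as follows. Blocks $l>k$ are set to zero. Each block $l\le k$ is rounded to a fixed $\rho_l8^{l-k}$-net of the ball of radius $\rho_l$, with at most $(3\cdot8^{k-l})^{2^l}$ points. Put $\pi_{-1}\theta=0$. The logarithm of the number of values of $\pi_k$ is at most
$$\sum_{l\le k}\big[\log(l+1)+2^l\log(3\cdot8^{k-l})\big]\lesssim2^k,$$
and
$$\|f_{\pi_k\theta}-f_{\pi_{k-1}\theta}\|_{L_2(p)}\le9\sum_{l\le k}a_l\rho_l8^{l-k}.$$

Apply Bernstein's inequality with (6), and take a union bound over all links. For $x\ge1$, with probability at least $1-e^{-x}$, all $\theta$ satisfy
$$\mathbb G(\pi_K\theta)-\mathbb G(0)\lesssim x\sum_{k\le K}\Big[\frac{2^k}\nu+\sum_{l\le k}\sqrt{\frac{2^ka_l\rho_l8^{l-k}}\nu}\Big]\lesssim x\Big[\Psi+\sum_{l\le K}\sqrt{\frac{2^la_l\rho_l}\nu}\Big].$$
By Hölder's inequality the last sum is at most $6^{1/4}H_K$. Since $\mathbb E\,\mathbb G(0)=0$, we get $\mathbb E\sup_\theta\mathbb G(\pi_K\theta)\lesssim\Psi$.

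**The remainder.** The inequality $H_K\le\Psi$ implies $a_l\le2^{K-l}\Psi$ for $l\le K$. Each $\theta-\pi_K\theta$ lies in the set $\mathcal H$ of vectors $h$ that have $\|h^l\|\le8^{l-K}$ for $l\le K$ and whose remaining coordinates have norm at most one. For $h\in\mathcal H$,
$$\|f_h\|_{L_2(p)}\le\sum_{l\le K}4^{l-K}\Psi+a_K\le3\Psi .$$

Obtain $\tilde\phi$ from $\phi$ by multiplying each block $l\le K$ by $4^{l-K}$. Then $f_h=\langle\tilde h,\tilde\phi\rangle$ with $\|\tilde h\|\le2$, and
$$\mathbb E[w^2\|\tilde\phi\|^2]\le C_t\big(2^{K+1}\Psi^2+\nu Q_K^3\big)\le3n\Psi^3 .$$

For each value $\pi$ of $\pi_K$, let $M_\pi=\sup_{h\in\mathcal H}[\mathbb G(\pi+h)-\mathbb G(\pi)]$. Split $n\mathbb G=Z+Z'$ as in the proof of Theorem 1. Bound $Z$ by (3) with $q_i=\Psi$, and bound $Z'$ by (T2) and Lemma A2(b). The fixed function $f_\pi$ contributes only centered terms, so
$$\mathbb EM_\pi\le\frac\Psi3+2\sqrt{3\Psi^3}\Big(\sqrt{\frac4{3\Psi}}+2\Big)\le12\Psi .$$

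Almost surely, $M_\pi$ equals the supremum over a countable dense subset of $\mathcal H$. Indeed, for the loss $\mathbf 1\{Y\le f\}$ this holds by lower semicontinuity. The suprema for the two losses agree except at the jumps of a monotone function of a common shift of the outcomes, which is a null event.

We may thus apply (T3), with $\sigma^2=3C_t\Psi$ from (6), and take a union bound over $\pi$. For $x\ge1$, with probability at least $1-e^{-x}$,
$$\max_\pi M_\pi\lesssim\Psi+\sqrt{x\Psi2^K/\nu}+x2^K/\nu\lesssim x\Psi.$$
Hence $\mathbb E\Gamma_0\lesssim\Psi$. Lemma A5 gives the high-probability statement. ∎

### E.2 Lower bound

Let $\nu=n$. Let $\Delta$ be $n^{-1/2}$ plus the supremum of $\mathbb E\Gamma_0$ over $\lambda$-regular problems with $w\equiv1$. Fix $K$ with $z:=2^K/n\ge\Delta$. We prove two claims:

1. $H_K\lesssim\sqrt{\Delta z}$.
2. If $H_K\le z$ and $Q_K\ge z/2$, then $\Delta\ge z/64$.

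These suffice. Take the least $K$ with $z\ge C\Delta$, for a large universal $C$. Then $z\le2C\Delta$, because $\Delta\ge1/n$. The claims give $H_K\le z/2$ and $Q_K<z/2$. Thus $\Psi(n)\le z\lesssim\Delta$.

*Proof of Claim 1.* We use a multiscale construction in the spirit of Dudley (1982) and Leighton and Shor (1989). Assume $H_K>0$. For $k\le K$ put $c_k=2^ka_k$, choose $\rho_k\propto c_k^{1/3}$ with $\sum_k\rho_k^2=1$, and let $u_k=a_k\rho_k$. Then
$$H_K=\sum_{k\le K}\sqrt{2^ku_k/n},$$
and the terms are proportional to $c_k^{2/3}$.

Call $k$ *good* if $c_l\le2^{(l-k)/2}c_k$ for all $k\le l\le K$. For any $k$, a maximizer $k'$ of $2^{-l/2}c_l$ over $k\le l\le K$ is good and satisfies $c_k\le2^{-(k'-k)/2}c_{k'}$. Summing a geometric series shows that the good levels carry a constant fraction of $H_K$. So does the set $I$ of good levels in a suitable residue class modulo 6. For $k<l$ in $I$, goodness gives $a_l\le a_k/8$ and $u_l\le u_k/4$.

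Let $(X,Y)$ be uniform on the unit square. For each $k\in I$ and each dyadic interval $J$ of length $2^{-k}$, give $\phi$ the coordinate $\frac12a_k2^{k/2}\mathbf 1_J(x)$. The kernel operator is $\frac14\sum_{k\in I}a_k^2P_k$, where the $P_k$ are nested projections of rank $2^k$. Its $j$-th eigenvalue is
$$\tfrac14\sum_{k\in I:\,2^k\ge j}a_k^2\le\lambda_j,$$
so the problem is $\lambda$-regular. With $v_k=u_k/2$, the class contains every function $\sum_{k,J}\sigma_Jv_k\mathbf 1_J$ with $\sigma_J\in\{0,1\}$. These functions take values in $[0,1]$.

Replace the sample by a Poisson process of intensity $n$. This changes $n\,\mathbb E\Gamma_0$ by at most $\mathbb E|\mathrm{Poi}(n)-n|\le\sqrt n$. Define the *deficit* of a region as its expected number of points minus its actual number. We construct a function whose subgraph has a large expected deficit.

Process the levels of $I$ in increasing order. If the function built so far equals $y_J$ on $J$, inspect the upper half of the rectangle $J\times[y_J,y_J+v_k)$. Set $\sigma_J=1$ exactly when that half has positive deficit. The final subgraph is the disjoint union of the selected rectangles.

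Later heights sum to at most $v_k/3$, so no later rectangle meets an inspected half. Given the earlier inspections, the two halves of each new rectangle therefore contain independent Poisson numbers of points, with mean $\mu_k=n2^{-k}u_k/4$. The lower half contributes mean zero. For any $\varepsilon\in(0,1]$, the upper half contributes
$$\mathbb E(\mu_k-\mathrm{Poi}(\mu_k))_+\gtrsim\min\{\mu_k,\sqrt{\mu_k}\}\ge\varepsilon\sqrt{\mu_k}-\varepsilon^2 .$$
The first inequality uses $\mathbb E|V|\ge(\mathbb EV^2)^{3/2}/(\mathbb EV^4)^{1/2}$ and the Poisson central moments $\mu$ and $\mu+3\mu^2$.

Summing over the $2^k$ intervals and over $k\in I$ gives $H_K\lesssim\Delta/\varepsilon+\varepsilon z$. Take $\varepsilon=\sqrt{\Delta/z}$. ∎

*Proof of Claim 2.* The hypotheses give $a_K\le z$ and
$$\tau:=\sum_{j\ge2^{K+1}}\lambda_j\ge nz^3/8.$$
In particular $z\le2$, since $\tau\le1$. For $j\ge2^{K+1}$, let $X=x_j$ with probability $\lambda_j/\tau\le8/(nz)$, and set $\phi(x_j)=\sqrt\tau e_j$. Independently, let $Y$ be uniform on $[-u,1-u]$, where $u=z/16$. This problem is $\lambda$-regular.

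Let $B\sim\mathrm{Bin}(n,u)$ count the negative outcomes, and select $B'=\min\{B,2^K\}$ of them. Let $f=-u$ on their feature values and $f=0$ elsewhere. Its squared norm is at most $2^Ku^2/\tau\le1$.

Compared with the zero function, whose gap has mean zero, $f$ lowers the empirical risk by at least $B'/n$. It lowers the true risk by at most $8B'u/(nz)=B'/(2n)$. Thus $\Delta\ge\mathbb EB'/(2n)$.

Finally, $B'\ge B-B^2/2^{K+2}$ and $\mathbb EB^2\le nu+(nu)^2$, with $nu=2^K/16$. Hence $\mathbb EB'\ge nu/2$, and $\Delta\ge z/64$. ∎
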